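# Generating Haar-random features in quantum extreme learning through data reuploading

Claude

*Autonomous unpublished manuscript*

**Abstract.** A quantum extreme learning machine (QELM) is expected to follow the canonical double descent curve when its circuit behaves like a Haar-random unitary as the input varies. This behaviour is usually assumed, because all layers depend on the same few numbers and standard mixing arguments do not apply. We determine when it occurs for circuits with independent, possibly shallow, random reservoirs. We first prove that one circuit, evaluated at any number of inputs at mutual distance $\delta$, converges to a family of independent Haar unitaries at a rate of order $\delta^2$ per layer. This order is optimal, and the rate is uniform in the number of inputs, the number of qubits and the moment order. We then locate the depth $L$ at which the covariance of $d$ Pauli features of a $p$-dimensional input becomes well conditioned. Up to factors polynomial in the number of qubits, the threshold is $\min(s,1)^2L=d^{2/p}$, where $s$ is the input strength. With exponential encoding, a single real input generates unitary designs at polynomial depth. Finally, we derive the canonical risk curve with no statistical hypothesis on the features, and exhibit circuits whose condition number tends to one but which have no second descent.

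## I. Introduction

The test error of least squares peaks when the number of features equals the number of samples, and falls again beyond that point [2]. For isotropic Gaussian features, this *double descent* curve is explicit. Similar curves have been obtained for quantum kernels from random matrix descriptions of their features [3, 4], and measurement noise can add a further peak [5].

Meyer et al. [1] asked how the design of a QELM controls this curve. They recover the Gaussian formula when the circuit forms a unitary 2-design as the input varies. For other circuits, they bound the risk through the condition number of the feature covariance. They show that extra reuploads improve their bound on this number if the new Fourier modes reach the weakest eigenspace. They leave open a non-perturbative guarantee, and ask for which reservoirs the improvement is automatic.

The difficulty is that the reservoirs are drawn once and then frozen. Only the input remains random, and it may be a single number shared by every layer. Mixing theorems for random circuits [12, 13] average over the gates at one input, as does the Haar limit for quantum signal processing in [10]. Concentration and Gaussian process results [6, 7] take closeness to the Haar measure as their starting point. Two earlier works come closer. Barthe and Pérez-Salinas [9] showed that, with Haar reservoirs, the Fourier spectrum [8] has effective width $\sqrt L$. Rodgers [11] proved equidistribution of the Rudin–Shapiro matrix products, which can be read as one particular single-qubit circuit with exponential encoding. Neither gives a condition number or a risk.

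This paper makes three contributions. First, we prove a spectral gap for the joint evolution of arbitrarily many inputs through the same circuit. Second, we deduce matching upper and lower bounds, up to polynomial factors, on the depth needed for conditioning and for design formation. Third, we prove that the resulting QELMs follow the canonical curve.

## II. Results

**Learning setup and reservoirs.** Consider $N\ge2$ qubits, let $D=2^N$, and let $p\le N$. The circuit is

$$U(x)=U_{L+1}G(\theta_L(x))U_L\cdots G(\theta_1(x))U_1,\qquad G(\theta)=\prod_{\eta=1}^p e^{-i\theta_\eta Z_\eta/2}.$$

*Pauli encoding* means $\theta_\ell(x)=sx$ with $s>0$. *Exponential encoding* [14] means $\theta_\ell(x)=3^{\ell-1}sx$ with $s\ge1$. We write $\bar s=\min(s,1)$. The input $x\in[-1,1]^p$ has any density bounded by $K^p$, where $K\ge1$.

The reservoirs $U_\ell$ are independent and have *gap* $g\in(0,1]$. With $\operatorname{Ad}U=U\otimes\bar U$ and $V$ Haar distributed, this means

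$$\big\|\mathbb E(\operatorname{Ad}U_\ell)^{\otimes t}-\mathbb E(\operatorname{Ad}V)^{\otimes t}\big\|\le1-g\qquad\text{for all }\ell,t. \tag{1}$$

Haar reservoirs have $g=1$. A depth-two brickwork of Haar two-qubit gates has $g$ bounded below by a constant [13], improving on [12]. Multiplication by a fixed unitary preserves (1), so *any* prescribed reservoirs qualify once each is followed by such a brickwork. Applying the brickwork only with probability $a$ costs a factor $a$ in the gap.

Fix a pure initial state $\psi_0$ and any distinct non-identity Pauli strings $O_1,\dots,O_d$. The features, their rescaled version and the population covariance are

$$\phi_a(x)=\langle\psi_0|U(x)^\dagger O_aU(x)|\psi_0\rangle,\qquad z=\sqrt{D+1}\,\phi,\qquad \Sigma=\mathbb E_x[zz^\top].$$

Only the input is averaged in $\Sigma$. The reservoirs are frozen.

**Reuploading decouples distinct inputs.** Suppose that the angles $sx_1,\dots,sx_n$ are at mutual distance at least $\delta$ modulo $2\pi$. Let $V_1,\dots,V_n$ be independent Haar unitaries. Under Pauli encoding, Theorem 1 gives

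$$\Big\|\mathbb E\bigotimes_{a=1}^t\operatorname{Ad}U(x_{i_a})-\mathbb E\bigotimes_{a=1}^t\operatorname{Ad}V_{i_a}\Big\|\le e^{-cg\delta^2L/p^{11}} \tag{2}$$

for all $t$ and all indices $i_a$, with an absolute constant $c>0$. The order $\delta^2$ cannot be improved, even for two inputs and Haar reservoirs.

**The conditioning threshold.** Under Pauli encoding, Theorem 2 shows that, with high probability over the reservoirs,

$$g\,\bar s^2L\ge N^C(d/\varepsilon^2)^{2/p}\quad\Longrightarrow\quad\|\Sigma-I\|\le\varepsilon. \tag{3}$$

Conversely, whenever $gL\ge N^C$, the condition number satisfies

$$\log\kappa(\Sigma)\ge c\min\Big\{\frac{g\,d^{2/p}}{\bar s^2L},\ d^{1/p}\Big\}-CN \tag{4}$$

with high probability. At this resolution, input strength and depth act through the single quantity $\bar s^2L$. Counting the $(2L+1)^p$ available frequencies would suggest $L\approx d^{1/p}$, but the actual threshold is the square of this. With exponential encoding, $gL\ge N^C$ suffices for every $p$ and $d$.

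**Unitary designs from the data.** The same threshold decides when the law of $U(x)$ over the input is a relative-error unitary $t$-design. One replaces $d$ by $\binom{4^N+t-1}{t}$ and $N^C$ by $(Nt)^C$. With exponential encoding, depth $(Nt)^C/g$ suffices even for a scalar input.

**The canonical double descent curve.** As in [1], we draw $n$ independent inputs with labels $w_*^\top\phi(x)$ plus independent $\mathcal N(0,\sigma^2)$ noise, and fit minimum-norm least squares. Let $\mathcal R$ be the test risk given the reservoirs and the training inputs. Suppose that $d/n\to\gamma$ and $\|w_*\|^2/(D+1)\to b^2$. Theorem 3 gives, in probability,

$$\mathcal R\longrightarrow\begin{cases}\dfrac{\sigma^2}{1-\gamma},&\gamma<1,\\[2mm] b^2\Big(1-\dfrac1\gamma\Big)+\dfrac{\gamma\sigma^2}{\gamma-1},&\gamma>1.\end{cases} \tag{5}$$

For exponential encoding this holds once $gL\ge N^C$. For Pauli encoding it holds once $g\bar s^2L\ge N^Cd^{2/p}$, provided that for $\gamma>1$ a vanishing fraction of nearly coincident training inputs is discarded. No input needs to be discarded once $g\bar s^2L\ge N^Cd^{4/p}$.

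The proviso cannot be dropped. For a scalar input, Haar reservoirs and $N^Cd^2\le L=o(d^3)$, we have $\kappa(\Sigma)\to1$ but $\mathcal R\to\infty$ for every $\gamma>1$ (Proposition 2).

## III. Discussion

Equation (1) is a condition on the reservoirs alone under which reuploading produces good conditioning. It replaces the injection condition of [1], and the conclusion holds for every set of Pauli observables. Equations (3) and (4) also quantify the advantage of exponential encoding anticipated there. For full tomography at fixed $p$ and constant gap, the required depth drops from exponential to polynomial in $N$.

Our results concern exact expectation values. The features have variance close to $2^{-N}$, so they can be resolved with polynomially many shots in $d$ when $N=O(\log d)$. In that regime the factors $N^C$ are polylogarithmic in $d$. We have not optimized their exponents.

Two questions remain open. We do not know the exact depth at which the second descent becomes canonical under Pauli encoding when no input is discarded. For $p=1$ and Haar reservoirs, it lies between $d^3$ and $N^Cd^4$. We also do not treat a single reservoir repeated in every layer. Some hypothesis is needed there, since $U_\ell=X^{\otimes N}$ makes consecutive Pauli encoding layers cancel.

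## IV. Methods

**Selective words.** The tuple $(U(x_1),\dots,U(x_n))$ performs a random walk on a product of unitary groups. A slowly decaying mode must be almost fixed by all short words in the circuit's gates. We construct a word of length $O(1/\delta)$ that rotates a qubit at one input and does almost nothing at the others. It combines resonant pulses, familiar from ensemble control and quantum signal processing [15], with Barrington's commutator construction [16].

**From words to a gap.** Deriving a gap from short words is the method of Kazhdan constants [17, 12]. Our words isolate an input only approximately, which would normally cause a loss growing with the representation. We avoid this loss by selecting the factor with the largest Casimir eigenvalue and scaling the rotation angle to it.

**Conditioning and risk.** We write $\Sigma$ as an average over well-separated samples and compare high trace moments with those of independent Haar features. For the risk, we build a nonnegative polynomial that also controls the smallest singular value. The lower bound follows by continuing the circuit to complex inputs, which extends the $\sqrt L$ bandwidth of [9] to all gapped reservoirs.

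## References

[1] S. Meyer, E. Yilmaz, A. Lucchi, F. Tacchino, F. Scala, *Shaping double descent in quantum extreme learning through model design*, arXiv:2610.06581.

[2] M. Belkin, D. Hsu, S. Ma, S. Mandal, PNAS 116 (2019); T. Hastie, A. Montanari, S. Rosset, R. Tibshirani, Ann. Statist. 50 (2022).

[3] M. Kempkes et al., *Double descent in quantum kernel methods*, arXiv:2501.10077.

[4] K. Kamisoyama, L. Nagano, K. Terashi, *Double descent in quantum kernel ridge regression*, arXiv:2604.17202.

[5] G. Lo Monaco et al., *Triple descent in quantum linear regression*, arXiv:2611.00272.

[6] W. Xiong et al., *On fundamental aspects of quantum extreme learning machines*, arXiv:2312.15124.

[7] D. García-Martín, M. Larocca, M. Cerezo, Nat. Phys. 21 (2025).

[8] M. Schuld, R. Sweke, J. J. Meyer, Phys. Rev. A 103, 032430 (2021).

[9] A. Barthe, A. Pérez-Salinas, *Gradients and frequency profiles of quantum re-uploading models*, arXiv:2311.10822.

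[10] J. Wang, J. Liu, *Representation learning with quantum signal processing*, arXiv:2608.28828.

[11] B. Rodgers, *On the distribution of Rudin–Shapiro polynomials and lacunary walks on SU(2)*, arXiv:1606.01637.

[12] C.-F. Chen, J. Haah, J. Haferkamp, Y. Liu, T. Metger, X. Tan, *Incompressibility and spectral gaps of random circuits*, arXiv:2406.07478.

[13] T. Baer, J. Haah, *Random unitary circuits with constant spectral gap*, arXiv:2607.20919.

[14] S. Shin, Y. S. Teo, H. Jeong, Phys. Rev. A 107, 012422 (2023).

[15] J.-S. Li, N. Khaneja, Phys. Rev. A 73, 030302 (2006); G. H. Low, T. Yoder, I. Chuang, Phys. Rev. X 6, 041067 (2016).

[16] D. Barrington, J. Comput. Syst. Sci. 38 (1989).

[17] Y. Shalom, Publ. Math. IHÉS 90 (1999).

[18] L. Mackey, M. Jordan, R. Chen, B. Farrell, J. Tropp, Ann. Probab. 42 (2014).

[19] L. Lovász, S. Vempala, Random Struct. Algorithms 30 (2007).

[20] W. Beckner, PNAS 89 (1992).

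[21] R. Adamczak, A. Litvak, A. Pajor, N. Tomczak-Jaegermann, arXiv:1012.0294.

[22] Z. Bai, W. Zhou, Statist. Sinica 18 (2008).

---

# Supplementary Material

## A. Notations

We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_q$ for Schatten norms. The sup-norm distance from $y\in\mathbb R^m$ to $2\pi\mathbb Z^m$ is $\|y\|_{\mathbb T}$. Constants $c,C>0$ may change from line to line. They are absolute in Theorem 1. Elsewhere they may depend on $K$ and, in statements about the risk, on $\gamma$.

Let $\mathsf G=\mathrm{PU}(D)$ and $\Delta(V)=(V,\dots,V)\in\mathsf G^n$. In a unitary representation of $\mathsf G^n$, $\Pi$ denotes the projector onto the vectors fixed by $\Delta(\mathsf G)$. A function on $\mathsf G^n$ has *degree $r$* if it is a polynomial of degree at most $r$ in the entries of $\operatorname{Ad}V_1,\dots,\operatorname{Ad}V_n$.

Sections B, C and D prove the three theorems. Section E proves Lemmas 3–7, which do not rely on those sections.

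## B. Decoupling of Distinct Inputs

A *block of length $k$* consists of $k$ consecutive encoding layers and their $k+1$ adjacent reservoirs. It *$\delta$-separates* $x_1,\dots,x_n$ if, for each $i\ne j$, one of its layers satisfies $\|\theta_\ell(x_i)-\theta_\ell(x_j)\|_{\mathbb T}\ge\delta$.

**Theorem 1 (Decoupling).** *Let the encoding maps $\theta_\ell$ and the inputs $x_1,\dots,x_n$ be arbitrary, and let $0<\delta\le\pi$. Suppose that the circuit contains $B$ disjoint blocks of length $k$ that $\delta$-separate the inputs. Then, for all $t$ and $i_1,\dots,i_t$, the left side of (2) is at most $e^{-T}$, where*

$$T=\frac{c\,g\,B\,\delta^2}{(kp)^{11}}.$$

Taking $k=1$ and $B=\lceil L/2\rceil$ gives (2).

### 1. Words that select one input

Let $R(\vartheta)=e^{-i\vartheta Z/2}\in\mathrm{SU}(2)$. A *word* is a map $w:\mathbb R^m\to\mathrm{SU}(2)$ that is a product of constants and of *letters*

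$$y\mapsto R(y^{(\nu)})^{-1}VR(y^{(\nu)}),\qquad V\in\mathrm{SU}(2),\quad 1\le\nu\le m.$$

Its *length* is the number of letters. The inverse of a word is a word of the same length.

**Lemma 1.** *Let $y_1,\dots,y_n\in\mathbb R^m$ have mutual distances at least $\delta$ in $\|\cdot\|_{\mathbb T}$, and fix $j$. There is a word $w$ of length at most $Cm^5/\delta$ such that*

$$w(y_j)=iX,\qquad\sum_{i\ne j}\|w(y_i)-I\|\le\frac14.$$

*Proof.* Call a word a *pulse* if its value at $y_j$ is traceless, and write $e_w(y)=\|w(y)-I\|$.

*One coordinate.* Fix $\nu$ and an integer $J\ge1$. Put

$$\vartheta=y^{(\nu)}-y_j^{(\nu)},\qquad\alpha=\frac{\pi}{8J},\qquad V=e^{i\alpha X}.$$

The identity $RV'R=(iX)^{-1}R^{-1}(iXV')R$ holds for every $V'\in\mathrm{SU}(2)$. It shows that $R(\vartheta)VR(\vartheta)$ is a word of length one. Hence $r=(R(\vartheta)V)^{2J}$ has length $J$, and $w_\nu=r(iZ)r^{-1}(iZ)^{-1}$ has length $2J$. At $\vartheta=0$ we get $w_\nu=e^{4iJ\alpha X}=iX$, so $w_\nu$ is a pulse.

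The eigenvalues $e^{\pm i\chi}$ of $R(\vartheta)V$ satisfy $\cos\chi=\cos(\vartheta/2)\cos\alpha$, so $|\sin\chi|\ge|\sin(\vartheta/2)|$. By Cayley–Hamilton, $|r_{12}|=\sin\alpha\,|\sin(2J\chi)/\sin\chi|$. Therefore

$$e_{w_\nu}(y)=\|rZ-Zr\|=2|r_{12}|\le\frac{3}{J\|\vartheta\|_{\mathbb T}}.$$

*Combining pulses.* The traceless elements of $\mathrm{SU}(2)$ are $i\,\mathbf a\cdot\boldsymbol\sigma$ with $\mathbf a$ a unit vector. The group commutator of two of them is $((\mathbf a\cdot\boldsymbol\sigma)(\mathbf a'\cdot\boldsymbol\sigma))^2$. It is traceless when the two axes make an angle $\pi/4$.

Given pulses $w,w'$, we can therefore conjugate $w'$ by a constant so that their commutator $w''$ is a pulse. Its length is twice the sum of their lengths. Since $e_{w''}=\|ww'-w'w\|$,

$$e_{w''}\le2\min(e_w,e_{w'}),\qquad e_{w''}\le2e_we_{w'}. \tag{6}$$

Let $M$ be the power of two with $m\le M<2m$. Combine $w_1,\dots,w_m$, with repetitions, along a balanced binary tree with $M$ leaves. The first bound in (6) gives a pulse of length $2JM^2$ with $e(y)\le3M/(J\|y-y_j\|_{\mathbb T})$.

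Next, combine the current pulse with itself, and do this $\log_2(4M)$ times. By the second bound in (6), each round replaces $2e$ by at most $(2e)^2$. With $J=\lceil12M/\delta\rceil$, we obtain a pulse $w$ of length $32JM^4$ such that

$$2e_w(y)\le\Big(\frac{\delta}{2\|y-y_j\|_{\mathbb T}}\Big)^{4M}.$$

*Summing over the inputs.* For each integer $a\ge1$, a volume count shows that at most $(2a+3)^m\le(5a)^M$ inputs lie at distance in $[a\delta,(a+1)\delta)$ from $y_j$. Thus

$$\sum_{i\ne j}e_w(y_i)\le\frac12\sum_{a\ge1}\Big(\frac5{16a^3}\Big)^M<\frac14.$$

A final conjugation by a constant makes $w(y_j)=iX$. ∎

### 2. No almost invariant vectors

Let $m=kp$, and split each $y_i\in\mathbb R^m$ into $y_{i1},\dots,y_{ik}\in\mathbb R^p$. Define $\mathbf G_\ell=(G(y_{1\ell}),\dots,G(y_{n\ell}))\in\mathsf G^n$.

**Proposition 1.** *Let the $y_i$ have mutual distances at least $\delta$. Let $\tau$ be a nontrivial irreducible representation of $\mathsf G^n$, and let $v=\Pi v$ be a unit vector. Then*

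$$\epsilon:=\max_\ell\|(I-\Pi)\tau(\mathbf G_\ell)v\|\ge c\delta/m^5.$$

*Proof.* A word $u$ defines the element $\mathbf u=(u(y_i)\otimes I)_i\in\mathsf G^n$, acting on the first qubit. Constants fix $v$. A letter in the coordinate $(\ell,\eta)$ gives the element

$$\Delta(S)\,\mathbf G_\ell^{-1}\Delta(V_\eta)\,\mathbf G_\ell\,\Delta(S),$$

where $S$ swaps qubits $1$ and $\eta$, and $V_\eta$ is $V$ acting on qubit $\eta$. This element moves $v$ by at most $2\epsilon$. Hence

$$\|\tau(\mathbf u)v-v\|\le2\epsilon\cdot\operatorname{length}(u). \tag{7}$$

Write $\tau=\tau_1\otimes\dots\otimes\tau_n$ with each $\tau_i$ irreducible. Define $\dot\tau_i$ by $\tau_i(e^{iA})=e^{i\dot\tau_i(A)}$. Let $h_i$ be a uniformly random eigenvalue of $\dot\tau_i(Z_1)$, and put $\varsigma_i^2=\mathbb Eh_i^2$. Lemma 3 gives $\mathbb Eh_i^4\le C_0\varsigma_i^4$ with $C_0$ absolute.

Since $v$ is $\Delta$-invariant, its reduced state on the $i$-th factor commutes with $\tau_i$. By Schur's lemma, that state is maximally mixed. So if $V\in\mathrm{SU}(2)$ has eigenvalues $e^{\pm i\alpha}$, then $\|(\tau_i(V\otimes I)-I)v\|^2=\mathbb E|e^{i\alpha h_i}-1|^2$, and

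$$\alpha^2\varsigma_i^2-\frac{C_0}{12}\alpha^4\varsigma_i^4\le\|(\tau_i(V\otimes I)-I)v\|^2\le\alpha^2\varsigma_i^2. \tag{8}$$

Choose $j$ with $\varsigma_j$ maximal. This value is positive because $\tau$ is nontrivial. Take $w$ from Lemma 1 for this $j$, and set

$$u=w\,e^{-i\beta Z}w^{-1}e^{i\beta Z},\qquad 2\beta\varsigma_j=C_0^{-1/2}.$$

Then $u(y_j)=e^{2i\beta Z}$. For $i\ne j$ we have $\|u(y_i)-I\|\le2\beta e_w(y_i)$, so the eigenvalue angle of $u(y_i)$ is at most $\pi\beta e_w(y_i)$. The triangle inequality over the factors and (8) give

$$\|\tau(\mathbf u)v-v\|\ge\sqrt{\frac{11}{12C_0}}-\pi\beta\varsigma_j\sum_{i\ne j}e_w(y_i)\ge\frac{\sqrt{11/12}-\pi/8}{\sqrt{C_0}}\ge\frac1{2\sqrt{C_0}}.$$

The length of $u$ is at most $Cm^5/\delta$, so (7) proves the claim. ∎

### 3. Proof of Theorem 1

Decompose the representation $\bigotimes_a\operatorname{Ad}V_{i_a}$ of $\mathsf G^n$ into irreducibles. On a trivial component the two expectations in (2) agree. On a nontrivial component $\tau$, the Haar expectation vanishes. The circuit expectation is an alternating product of encoding unitaries and the contractions $M_\ell=\mathbb E\,\tau(\Delta(U_\ell))$. These satisfy $M_\ell\Pi=\Pi M_\ell=\Pi$, and (1) gives $\|M_\ell-\Pi\|\le1-g$. It suffices to bound the norm of one separating block.

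Number its layers $1,\dots,k$, and put $y_{i\ell}=\theta_1(x_i)+\dots+\theta_\ell(x_i)$. The resulting $y_i\in\mathbb R^{kp}$ have mutual distances at least $\delta/2$. The product of the first $\ell$ encoding layers is $\mathbf G_\ell$.

Let $v_1$ be a unit vector entering the block, and let $v_\ell$ be its image just before $M_\ell$ acts. Put $\epsilon_\ell=\|(I-\Pi)v_\ell\|$ and $\epsilon=\sum_{\ell\le k+1}\epsilon_\ell$. We have

$$\|M_\ell v_\ell\|^2\le\|v_\ell\|^2-g\epsilon_\ell^2,\qquad\|M_\ell v_\ell-v_\ell\|\le2\epsilon_\ell.$$

By the first inequality, the block lowers the squared norm by at least $g\epsilon^2/(k+1)$. By the second, $\|v_{\ell+1}-\tau(\mathbf G_\ell)v_1\|\le2\sum_{a\le\ell}\epsilon_a$. It follows that

$$\|(I-\Pi)\tau(\mathbf G_\ell)\Pi v_1\|\le3\epsilon\qquad(1\le\ell\le k).$$

If $\epsilon\le1/2$, then $\|\Pi v_1\|\ge1/2$, and Proposition 1 gives $\epsilon\ge c\delta/(kp)^5$. If $\epsilon>1/2$, the same bound is immediate. The block therefore has norm at most $\exp(-cg\delta^2/(kp)^{11})$. Multiplying over the $B$ blocks completes the proof. ∎

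**Optimality.** Take Haar reservoirs, Pauli encoding, and two inputs whose angles differ by $\vartheta$ in one coordinate only. Let $\tau$ be the product of two copies of the representation on traceless matrices. Then $\Pi$ has rank one, and the circuit expectation equals $\rho^L\Pi$, where

$$\rho=\frac{D^2\cos^2(\vartheta/2)-1}{D^2-1}\ge1-\frac{\vartheta^2}{3}. \tag{9}$$

So the rate in (2) is at most of order $\delta^2$ for small $\delta$.

### 4. Random inputs

A function $F$ of degree $r$ is a linear combination of entries of $(\bigoplus_i\operatorname{Ad}V_i)^{\otimes r}$. Theorem 1 and Lemma 4 therefore give

$$|\mathbb EF(U(x_1),\dots,U(x_n))-\mathbb EF(V_1,\dots,V_n)|\le(nD^2)^r\,e^{-T}\sup|F|. \tag{10}$$

**Lemma 2.** *Let $0<\mu\le1/2$. There is a symmetric relation on inputs, called conflict, with two properties. Each fixed input conflicts with a random input with probability at most $\mu$. For any $n\le1/\mu$ inputs without conflicts, (10) holds with*

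$$T=\frac{c\,g\,\bar s^2L\,\mu^{2/p}}{p^{11}}\quad\text{(Pauli)},\qquad T=\frac{c\,gL}{(p\log(1/\mu))^{12}}-1\quad\text{(exponential)}.$$

*Proof.* Relative to the uniform law on the torus, $sx\bmod2\pi$ has density at most $K^p(2+2\pi/s)^p\le(9K/\bar s)^p$. For Pauli encoding, declare a conflict when

$$\|s(x-x')\|_{\mathbb T}<\frac{\bar s\mu^{1/p}}{3K}. \tag{11}$$

This event has probability at most $\mu$, and Theorem 1 applies with $k=1$.

For exponential encoding, take $k=1+\lceil\log_3(9K/\mu^3)\rceil$ and choose $B=\lfloor(L+1)/(k+1)\rfloor$ disjoint blocks. If $\|\vartheta\|_{\mathbb T}$ and $\|3\vartheta\|_{\mathbb T}$ are both below $\pi/2$, then $\|3\vartheta\|_{\mathbb T}=3\|\vartheta\|_{\mathbb T}$. So a block fails to $\pi/2$-separate $x$ from $x'$ only if the angles in its first layer are within $3^{1-k}\pi/2$. For random $x'$ this has probability at most $\mu^3$.

Declare a conflict when more than $\mu^2B$ blocks fail. By Markov's inequality, this has probability at most $\mu$. For $n\le1/\mu$ inputs without conflicts, at most $\binom n2\mu^2B\le B/2$ blocks fail on some pair. Apply Theorem 1 to the remaining blocks. ∎

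## C. Conditioning and Unitary Designs

We treat two feature maps $z:\mathrm U(D)\to\mathbb C^d$ together.

- **(P)** The rescaled Pauli features, for which we set $t=2$.
- **(U)** A Haar-orthonormal basis of the homogeneous polynomials of degree $t$ in the entries of $U$. Here $d=\binom{D^2+t-1}{t}$.

In both cases $\Sigma=\mathbb E_x[z(U(x))z(U(x))^\dagger]$. The Choi matrix of the $t$-fold twirl has quadratic form $A\mapsto\mathbb E|\operatorname{Tr}(AU^{\otimes t})|^2$. In case (U), the bound $\|\Sigma-I\|\le\varepsilon$ therefore says exactly that $U(x)$ is a $t$-design with relative error $\varepsilon$.

**Theorem 2 (Reuploading threshold).** *The following statements hold in cases (P) and (U).*

*(a) Let $1/D\le\varepsilon\le1/2$. Assume Pauli encoding with $g\bar s^2L\ge(Nt)^C(d/\varepsilon^2)^{2/p}$, or exponential encoding with $gL\ge(Nt)^C$. Then $\|\Sigma-I\|\le\varepsilon$ with probability at least $1-1/D$.*

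*(b) Under Pauli encoding, at every depth,*

$$\mathbb E\lambda_{\min}(\Sigma)\le\exp\Big(CNt-c\min\Big\{\frac{g\,d^{2/p}}{t^2\bar s^2L},\ \frac{d^{1/p}}t\Big\}\Big).$$

*In case (P), if also $gL\ge N^C$, then (4) holds with probability at least $1-Cd^{-1/2}$.*

*Proof.* Under the Haar measure, $\mathbb Ezz^\dagger=I$ and

$$\big\|\mathbb E[\|z\|^2zz^\dagger]\big\|\le Cd,\qquad(\mathbb E\|z\|^{2q})^{1/q}\le Cq^2d\quad(q\ge1). \tag{12}$$

In case (P) this follows from Lemma 6(a). In case (U), translation invariance of the polynomial space gives $\|z\|^2\equiv d$. By Lemma 4 we may also write

$$z_a(U)=\operatorname{Tr}[A_a\,U^{\otimes t_1}\otimes\bar U^{\otimes t_2}],\qquad t_1+t_2=t,\qquad\|A_a\|_1\le D^t. \tag{13}$$

The same lemma, applied to unit linear combinations, gives $\|z\|\le D^t$. Hence $d\le D^{2t}$.

**Upper bound.** Put $q=4Nt$, $n=\lceil C_1q^3d/\varepsilon^2\rceil$ and $\mu=1/(2n)$, with $C_1$ a large constant. Draw auxiliary independent inputs $x_1,\dots,x_n$. Let $a(x)\ge1/2$ be the probability that $x$ conflicts with none of $n-1$ random inputs. Define

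$$w_j=\frac{\mathbf 1\{x_j\text{ conflicts with no other }x_i\}}{n\,a(x_j)}\le\frac2n,\qquad S=\sum_jw_j(z_jz_j^\dagger-I),$$

where $z_j=z(U(x_j))$. The average of $S$ over the auxiliary inputs is exactly $\Sigma-I$. By convexity, $\mathbb E\operatorname{Tr}(\Sigma-I)^q\le\mathbb E\operatorname{Tr}S^q$.

Now fix the auxiliary inputs. The matrix Rosenthal inequality [18, Corollary 7.4] states that, for independent centered Hermitian $Y_j$ and $q$ a multiple of four,

$$\Big(\mathbb E\big\|\textstyle\sum_jY_j\big\|_q^q\Big)^{1/q}\le\sqrt q\,\big\|(\sum_j\mathbb EY_j^2)^{1/2}\big\|_q+q\,\big(\sum_j\mathbb E\|Y_j\|_q^q\big)^{1/q}.$$

If the $U(x_j)$ were independent Haar unitaries, this and (12) would give

$$(\mathbb E\operatorname{Tr}S^q)^{1/q}\le Cd^{1/q}\sqrt{qd/n}+Cn^{1/q}q^3d/n\le\varepsilon/6.$$

The last step holds for large $C_1$, because $d^{1/q}\le2$ and $n^{1/q}\le CC_1^{1/8}$.

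The function $\operatorname{Tr}S^q$ has degree $qt$, is bounded by $d(2D^{2t})^q$, and involves only inputs without conflicts. By (10), its true expectation differs from its Haar expectation by at most $e^{C(Nt)^3-T}$. By Lemma 2, the hypotheses of (a) make this error smaller than $(\varepsilon/6)^q$. Markov's inequality gives

$$\mathbb P(\|\Sigma-I\|>\varepsilon)\le2\cdot6^{-q}\le1/D.$$

**Lower bound.** We may assume $d^{1/p}>2$, since otherwise $\lambda_{\min}\le D^{2t}$ suffices. For $\vartheta\in\mathbb R^p$, let $W(\vartheta)$ be the circuit with encoding angles $2\vartheta_\eta$ if $s\ge1$, and $s\cos\vartheta_\eta$ if $s<1$. It is entire and $2\pi$-periodic in each variable. Below, $\int$ denotes the average over a period.

Shifting one variable by $\pm i\beta$, with $0\le\beta\le1$, gives one angle an imaginary part of size at most $2\bar s\beta$. Let $\widetilde W$ be the Fourier truncation of $W$ to frequencies $\|\omega\|_\infty\le R$. Lemma 5 and Parseval's identity give

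$$\mathbb E\int\|W-\widetilde W\|_2^2\le2pD\,e^{36\bar s^2\beta^2L/g-2\beta R}\le2pD\,e^{-\beta R},\qquad\beta=\min\Big\{1,\frac{gR}{36\bar s^2L}\Big\}.$$

Take $R=d^{1/p}/(4t)$, and extend $z$ to all matrices by (13). The $d$ components of $z(\widetilde W)$ lie in a space of trigonometric polynomials of dimension at most $(2tR+1)^p<d$. Some unit vector $v$ therefore satisfies $v^\dagger z(\widetilde W)\equiv0$. By (13),

$$|v^\dagger z(W)|\le D^{2t}\min\{1,(1+\|W-\widetilde W\|)^t-1\}\le2^tD^{2t}\|W-\widetilde W\|.$$

Modulo $2\pi$, the law of $sx$ is at most $(9K)^p$ times the law of the angles of $W$ under uniform $\vartheta$. Shifts by $2\pi$ change only the sign of the circuit. Hence

$$\mathbb E\lambda_{\min}(\Sigma)\le(9K)^p\,\mathbb E\int|v^\dagger z(W)|^2\le e^{CNt-\beta R},$$

which is the first claim in (b).

For the second claim, a single input is separated by every block. If $gL\ge N^C$, then (10) and Lemma 6(b) give $\mathbb E(\|z(U(x))\|^2/d-1)^2\le Cd^{-1/2}$ for each $x$. By Jensen's and Chebyshev's inequalities, $\lambda_{\max}(\Sigma)\ge\operatorname{Tr}\Sigma/d\ge1/2$ with probability at least $1-Cd^{-1/2}$. Also, $\lambda_{\min}\le D\,\mathbb E\lambda_{\min}$ except with probability $1/D\le d^{-1/2}$. Together these prove (4). ∎

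## D. Double Descent for Reuploading Circuits

**Theorem 3 (Canonical curve).** *Let $d,n\to\infty$ with $d/n\to\gamma\in(0,\infty)\setminus\{1\}$. Let $w_*$ be deterministic with $\|w_*\|^2/(D+1)\to b^2<\infty$. Then (5) holds in probability in each of the following cases.*

*(a) The encoding is exponential and $gL\ge N^C$.*

*(b) The encoding is Pauli and $g\bar s^2L\ge N^Cd^{4/p}$.*

*(c) The encoding is Pauli and $g\bar s^2L\ge N^Cd^{2/p}$. If $\gamma>1$, one first discards every training input that satisfies (11), with $\mu=1/(nN^5)$, for some other training input.*

*Proof.* Note that $N\to\infty$ and $\log n=O(N)$. Let $\Phi=[z(x_1),\dots,z(x_n)]$, and let $Q$ project onto $\ker\Phi^\top$. Let $\beta$ be a unit vector parallel to $w_*$. Theorem 2 with $\varepsilon=1/N$ gives $\|\Sigma-I\|\to0$ in probability, so

$$\mathcal R=\sigma^2+(1+o_{\mathbb P}(1))\Big(\frac{\|w_*\|^2}{D+1}\|Q\beta\|^2+\sigma^2\operatorname{Tr}(\Phi\Phi^\top)^+\Big).$$

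Here $A^+$ is the pseudoinverse. It suffices to show that, in probability,

$$\operatorname{Tr}(\Phi\Phi^\top)^+\to v_\gamma:=\frac{\min(\gamma,1)}{|1-\gamma|},\qquad\|Q\beta\|^2\to b_\gamma:=\max\Big(0,1-\frac1\gamma\Big). \tag{14}$$

**Inputs without conflicts.** In cases (a) and (b), take $\mu=1/(n^2N)$. There is then no conflict with probability at least $1-1/N$. In case (c), the expected number of inputs in conflict is at most $n/N^5$, and we remove them for now. Condition on the inputs and let $n$ denote the number retained. For large enough $C$, Lemma 2 gives $T\ge N^6$ in all three cases.

Take $\Lambda$ from Lemma 7 and put $r=\lceil\log^4n\rceil$. Let $W=\Phi\Phi^\top/(\Lambda n)$. Let $W_0=W$ if $\gamma<1$, and $W_0=\Phi^\top\Phi/(\Lambda n)$ if $\gamma>1$. Define

$$F=\operatorname{Tr}(I-W_0)^{2r}+\Big(\frac1{\Lambda n}\sum_{j=0}^{r-1}\operatorname{Tr}(I-W_0)^j-v_\gamma\Big)^2+\big(\beta^\top(I-W)^r\beta-b_\gamma\big)^2.$$

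This function is nonnegative, has degree $4r$, and is bounded by $e^{CNr}$. If $\zeta=\|I-W_0\|^r\le1/2$, then $\lambda_{\min}(W_0)\ge1/(2r)$ and

$$\frac1{\Lambda n}\sum_{j<r}\operatorname{Tr}(I-W_0)^j=(1+O(\zeta))\operatorname{Tr}(\Phi\Phi^\top)^+,\qquad\|(I-W)^r-Q\|\le\zeta. \tag{15}$$

We claim that $\mathbb EF\to0$ for independent Haar columns. Split the expectation into three parts.

- On the event of Lemma 7(b), $\zeta\le e^{-c\log^2n}$. By (15) and Lemma 7(c), $F$ is bounded there and tends to zero in probability.
- Off that event, but with $\|W\|\le1$, we have $F\le n+Cr^2$. This part has probability $O(n^{-10})$.
- The event $\|W\|>1$ has probability at most $e^{-n^c}$. Moreover, (12) and $\|\Phi\|^2\le\sum_i\|z_i\|^2$ give $\mathbb EF^2\le n^{Cr}$. This part vanishes by Cauchy–Schwarz.

By (10), the expectation of $F$ for the true circuit differs from the Haar value by at most $e^{CN^5-T}\to0$. Thus $F\to0$ in probability for the true circuit. Its first term forces $\zeta\to0$, and then (15) gives (14).

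**Restoring the removed inputs.** It remains to treat case (c) with $\gamma<1$ on the full sample. Adding $j$ columns keeps $Q=0$ and can only lower $\operatorname{Tr}(\Phi\Phi^\top)^{-1}$. By interlacing, the decrease is at most $j/\lambda_{\min}(\Phi\Phi^\top)\le2jr/(\Lambda n)$. Since $j=O_{\mathbb P}(n/N^5)$ and $r=O(N^4)$, it tends to zero. ∎

**Proposition 2 (Conditioning without a second descent).** *Take Haar reservoirs and Pauli encoding with $p=s=1$. Suppose that $\sigma>0$, $d/n\to\gamma>1$ and $N^Cd^2\le L=o(d^3)$. Then, in probability, $\kappa(\Sigma)\to1$ and the risk on the full sample tends to infinity.*

*Proof.* Theorem 2 gives $\|\Sigma-I\|\to0$. When $\Sigma$ is invertible, the features are linearly independent analytic functions. Then $\Phi$ has full column rank almost surely.

A birthday bound shows that the closest two training inputs satisfy $|x_i-x_j|=O_{\mathbb P}(n^{-2})$. Given the inputs, (9) yields

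$$\mathbb E\|z(x_i)-z(x_j)\|^2=2d(1-\rho^L)\le dL|x_i-x_j|^2.$$

So $\|z(x_i)-z(x_j)\|^2=O_{\mathbb P}(L/d^3)$, which tends to zero. Finally,

$$\mathcal R\ge\sigma^2\lambda_{\min}(\Sigma)\operatorname{Tr}(\Phi^\top\Phi)^{-1}\ge\frac{2\sigma^2\lambda_{\min}(\Sigma)}{\|z(x_i)-z(x_j)\|^2}\longrightarrow\infty.\qquad∎$$

## E. Technical Details

### 1. Representation theory

**Lemma 3.** *Let $\tau$ be an irreducible representation of $\mathsf G$, and let $h$ be a uniformly random eigenvalue of $\dot\tau(Z_1)$. Then $\mathbb Eh^4\le C_0(\mathbb Eh^2)^2$ with $C_0$ absolute. If $\tau$ is nontrivial, then $\mathbb Eh^2>0$.*

*Proof.* Let $\operatorname{tr}$ be the normalized trace, and let $(T_a)$ be an orthonormal basis of the Hermitian $D\times D$ matrices. The Casimir operator $\sum_a\dot\tau(T_a)^2$ is a scalar $c_\tau$, which is positive if $\tau$ is nontrivial. We have $\dot\tau(I)=0$, and the invariant quadratic form on traceless matrices is unique up to scale. Therefore $\mathbb Eh^2=c_\tau D/(D^2-1)$.

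The function $f(A)=\operatorname{tr}\dot\tau(A)^4$ is convex and invariant under unitary conjugation. Let $\Gamma=\sum_a\xi_aT_a$ with independent standard Gaussians $\xi_a$. Wick's formula and the inequality $|\operatorname{tr}(ABAB)|\le\operatorname{tr}(A^2B^2)$ give $\mathbb Ef(\Gamma)\le3c_\tau^2$.

Diagonalize $\Gamma$ with decreasing eigenvalues, and average over permutations within the upper and lower halves. The result has the form $uI+u'Z_1$, so $f(\Gamma)\ge u'^4\,\mathbb Eh^4$. For each $D$, $u'>0$ almost surely. By the semicircle law, $u'/\sqrt D\to8/(3\pi)$ in probability. Thus $\mathbb Eu'^4\ge cD^2$ for all $D$, and $\mathbb Eh^4\le Cc_\tau^2/D^2$. ∎

**Lemma 4.** *Let $\varrho$ be an $m$-dimensional unitary representation of a compact group. Every linear combination $F$ of its entries can be written as $F=\operatorname{Tr}[A\varrho(\cdot)]$ with $\|A\|_1\le m\|F\|_{L^2}$.*

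*Proof.* By the Peter–Weyl theorem,

$$F=\sum_\tau d_\tau\operatorname{Tr}[\widehat F_\tau\,\tau(\cdot)],\qquad\|F\|_{L^2}^2=\sum_\tau d_\tau\|\widehat F_\tau\|_2^2.$$

The sums run over the distinct irreducible components of $\varrho$, with dimensions $d_\tau$. Place $d_\tau\widehat F_\tau$ on one copy of each. Then

$$\|A\|_1\le\sum_\tau d_\tau^{3/2}\|\widehat F_\tau\|_2\le\Big(\sum_\tau d_\tau^2\Big)^{1/2}\|F\|_{L^2}\le m\|F\|_{L^2}.\qquad∎$$

### 2. Complex angles

**Lemma 5.** *Let $W$ be the circuit in which every layer has angles $y+ib\,e_\eta$, with $y\in\mathbb R^p$ and $b\in\mathbb R$. Then $\mathbb E\|W\|_2^2\le De^{9Lb^2/g}$.*

*Proof.* Each encoding layer equals $G(y)e^{bZ_\eta/2}$. If $|b|>g/4$, use $\|W\|^2\le e^{L|b|}$.

Otherwise, follow the matrix $\mathbb E[WW^\dagger]$ as layers are added. Write it as $aI+Y$ with $Y$ traceless, and put $r=\|Y\|_2/\sqrt D$. Initially $a=1$ and $r=0$. A reservoir preserves $a$ and multiplies $r$ by at most $1-g$. Conjugation by $G(y)$ preserves both. After one reservoir and one encoding layer,

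$$a'\le a\cosh b+r\sinh|b|\le(1+b^2)a+2|b|r,$$

$$r'\le a\sinh|b|+e^{|b|}(1-g)r\le2|b|a+(1-g/2)r.$$

Hence $a+4|b|r/g$ grows by a factor of at most $1+9b^2/g$ per layer. ∎

### 3. Pauli features of Haar-random states

In this subsection, $z_a=\sqrt{D+1}\,\langle\psi|O_a|\psi\rangle$ with $\psi$ Haar distributed.

**Lemma 6.** *(a) For every unit vector $v$, the variable $v^\top z$ has mean zero, variance one, density at most one, and tails bounded by $Ce^{-cu}$.*

*(b) For symmetric $A$ with $\|A\|\le1$,*

$$\operatorname{Var}(z^\top Az)\le8d^{3/2},\qquad\mathbb P\big(|z^\top Az-\operatorname{Tr}A|>d^{7/8}\big)\le Ce^{-cd^{1/16}}.$$

*Proof.* The operator $\mathbb E|\psi\rangle\langle\psi|^{\otimes m}$ is the sum of all permutation operators divided by $D(D+1)\cdots(D+m-1)$. The cases $m=1,2$ give the mean and variance. In the eigenbasis of $\sum_av_aO_a$, the variable $v^\top z$ is a linear function of a uniform point of the simplex, so it is log-concave. Centered log-concave variables of variance one have the stated density and tail bounds [19].

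For (b), take $m=4$. Permutations with a fixed point contribute zero. The three pairings contribute at most $(\operatorname{Tr}A)^2+2\operatorname{Tr}A^2$ to $\mathbb E(z^\top Az)^2$.

Each of the six 4-cycles gives a trace of four Pauli strings. This trace has modulus $D$ if their product is scalar, and vanishes otherwise. The 4-cycles therefore contribute at most

$$\frac6D\sum_P\Big(\sum_{a,a':\,O_aO_{a'}\propto P}|A_{aa'}|\Big)^2\le\frac{6d}D\operatorname{Tr}A^2,$$

where $P$ runs over Pauli strings and each inner sum has at most $d$ terms. Since $d\le D^2$ and $\operatorname{Tr}A^2\le d$, the variance bound follows.

Polynomials of degree at most four on a sphere satisfy $\|f\|_{L^q}\le(q-1)^2\|f\|_{L^2}$ for $q\ge2$ [20]. Markov's inequality with $q=cd^{1/16}$ gives the tail bound. ∎

**Lemma 7.** *Let $\Phi$ have $n$ independent columns $z_i$ distributed as $z$, with $d/n\to\gamma\in(0,\infty)\setminus\{1\}$. There is a constant $\Lambda\ge1$ such that the following hold for large $n$.*

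*(a) $\mathbb P(\|\Phi\|^2>\Lambda n)\le e^{-n^c}$.*

*(b) With probability $1-O(n^{-10})$, all $\min(d,n)$ squared singular values lie in $[cn/\log^2n,\Lambda n]$, and $\operatorname{Tr}(\Phi\Phi^\top)^+\le C$.*

*(c) The limits (14) hold in probability for any deterministic unit vectors $\beta$.*

*Proof.* By Lemma 6(b), all columns have norm at most $\sqrt{2d}$ except with probability $e^{-n^c}$. We use the following result of [21, Theorem 1 and Remark 2]. If $n\asymp d$ independent columns obey this norm bound and have uniformly subexponential marginals, then $\|\Phi\|\le C\sqrt n$ with probability at least $1-2e^{-c\sqrt d}$. Applying it to the truncated columns proves (a).

**Under-parametrized regime.** For a fixed unit vector $v$, the coordinates of $\Phi^\top v$ are independent with densities at most one. Hence $\mathbb P(\|\Phi^\top v\|\le2a\sqrt n)\le(Ca)^n$. The unit sphere has an $a/\sqrt\Lambda$-net with at most $(3\sqrt\Lambda/a)^d$ points.

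Since $\gamma<1$, the union bound over this net is exponentially small for a small constant $a$. Together with (a), this gives $\lambda_{\min}(\Phi\Phi^\top)\ge a^2n$ and proves (b).

Isotropic independent columns with $\operatorname{Var}(z^\top Az)=o(d^2)$ for all bounded $A$ obey the Marchenko–Pastur law [22]. The spectrum is bounded away from zero, so $\operatorname{Tr}(\Phi\Phi^\top)^{-1}\to\gamma/(1-\gamma)$. Also $Q=0$, which proves (c).

**Over-parametrized regime.** Let $Q_i$ project onto the orthogonal complement of all columns except $z_i$. By Lemma 6(b), except with probability $e^{-n^c}$,

$$z_i^\top Q_iz_i=\operatorname{rank}Q_i+O(d^{7/8})>0\qquad\text{for all }i.$$

The columns are then linearly independent, so $\operatorname{rank}Q_i=d-n+1$ and

$$\operatorname{Tr}(\Phi^\top\Phi)^{-1}=\sum_i\frac1{z_i^\top Q_iz_i}=\frac1{\gamma-1}+o(1).$$

To bound the smallest singular value, put $\mathsf K=\Phi^\top\Phi/d$ and $a_0=(1-1/\gamma)/2$. Let $(\lambda_{ij},f_{ij})$ be the nonzero eigenpairs of $d^{-1}\sum_{l\ne i}z_lz_l^\top$. They are independent of $z_i$. With probability $1-O(n^{-10})$, every $(f_{ij}^\top z_i)^2$ is therefore at most $H=C\log^2n$.

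For $0\le u<\lambda_{\min}(\mathsf K)$, let $m(u)=d^{-1}\operatorname{Tr}(\mathsf K-u)^{-1}$. The Schur complement formula and interlacing give

$$\frac1{[(\mathsf K-u)^{-1}]_{ii}}=\frac{z_i^\top Q_iz_i}d-u-\frac ud\sum_j\frac{(f_{ij}^\top z_i)^2}{\lambda_{ij}-u}\ge a_0-u-uHm(u).$$

In particular, $m(0)\le1/a_0$. If $m(u)=4/a_0$ for some $u\le a_0^2/(16H)$, the same display gives $m(u)\le2/a_0$, a contradiction. Since $m$ is continuous and diverges at $\lambda_{\min}(\mathsf K)$, we conclude that $\lambda_{\min}(\mathsf K)\ge a_0^2/(16H)$. This proves (b).

Finally, let $Q^{(j)}$ project onto the complement of the first $j$ columns. Let $\xi_j$ be the component of $z_{j+1}$ along the unit vector in the direction of $Q^{(j)}\beta$. Then

$$\|Q\beta\|^2=\prod_{j=0}^{n-1}\Big(1-\frac{\xi_j^2}{\|Q^{(j)}z_{j+1}\|^2}\Big).$$

With probability tending to one, all denominators equal $d-j+O(d^{7/8})$ and all $\xi_j^2\le H$. Given the earlier columns, $\xi_j^2$ has mean one and bounded variance. Therefore

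$$\log\|Q\beta\|^2=-\sum_{j<n}\frac1{d-j}+o_{\mathbb P}(1)\longrightarrow\log\Big(1-\frac1\gamma\Big),$$

which completes the proof of (c). ∎
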